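# Differential Effect Bounds Without Assuming Which Treatment Is More Confounded

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a study with a treatment of interest, a second treatment that does not affect the outcome, and an unmeasured confounder that promotes both. Chen, Zhang, Wang and Small bracket the average treatment effect between an inverse probability weighting contrast and the differential effect, assuming that the confounder influences the second treatment more than the first. We ask whether the study's own data can do the work of this assumption. They can, because the outcome also measures the confounder. When the treatments are not negatively associated given the confounder, we obtain two-sided bounds in closed form without ranking the treatments, and we prove that the bounds are sharp for a binary outcome. In the two-parameter logistic model with an arbitrary latent distribution, we give a necessary and sufficient condition for the data to confirm the ranking, and we show that under mild conditions they cannot refute it.

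## 1 Introduction

### 1.1 Background: Bracketing With a Second Treatment

Let $Z_1$ be a binary treatment, $Z_2$ a second binary treatment, $Y$ the outcome and $U$ a scalar unmeasured confounder. Within a stratum of observed covariates, write $y_{ab}=\mathbb E[Y\mid Z_1=a,Z_2=b]$ and

$$\mu_1=y_{10}-y_{01},\qquad \mu_2=\sum_{b}\mathbb P(Z_2=b)(y_{1b}-y_{0b}).$$

Here $\mu_1$ is the differential effect of Rosenbaum (2006), and $\mu_2$ is the inverse probability weighting contrast. Chen et al. (2023) show that the average treatment effect (ATE) $\tau$ lies between them. When $U$ raises both the outcome and the chance of treatment, $\tau\le\mu_2$ follows from monotonicity. For $\tau\ge\mu_1$ they add their Assumption 6:

$$\mathbb P(Z_1=1,Z_2=0\mid U=u)\text{ is non-increasing},\quad \mathbb P(Z_1=0,Z_2=1\mid U=u)\text{ is non-decreasing}.\tag{D}$$

Condition (D) ranks the treatments by how strongly $U$ influences them. Any evidence for a positive effect from the bracket rests on this ranking.

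### 1.2 Motivating Example: Smoking, Past Drug Use and Cadmium

Chen et al. study smoking and blood cadmium, with past use of hard drugs as the second treatment, and obtain the bracket $[10.24,10.70]$ nmol/L. To assess (D), they add two further behaviors and fit a Bayesian item response model with a binary confounder of fixed prevalence. The discriminations of smoking and drug use have posterior means $0.003$ and $0.299$, each with posterior standard deviation near $1.5$.

The narrowness of the bracket is no reassurance about (D). With $\Delta_a=y_{a1}-y_{a0}$,

$$\mu_2-\mu_1=\mathbb P(Z_2=1)\Delta_1+\mathbb P(Z_2=0)\Delta_0 .$$

A second treatment unrelated to $U$ therefore gives a bracket of width zero, however confounded $Z_1$ may be. It is natural to ask what $(Y,Z_1,Z_2)$ can establish without (D).

### 1.3 Our Contribution: Using the Outcome to Measure the Second Treatment

The association between $Z_1$ and $Z_2$ reflects the influence of $U$ on both. The association between $Y$ and $Z_2$ within an arm of $Z_1$ bounds the influence of $U$ on $Z_2$ from below. Together they bound the influence of $U$ on $Z_1$ from above. We make this argument exact in two ways.

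Theorem 1 replaces $\mu_1$ by an explicit bound $\mu_3$. It needs no ranking, no functional form and no limit on the number of values of $U$. For a binary outcome, $[\mu_3,\mu_2]$ is the identified set. Theorem 2 determines exactly when the data confirm the ranking in the logistic model that Chen et al. use to assess it.

### 1.4 Related Work and Outline

The second treatment is a proxy for $U$. Work on a single monotone proxy places the adjusted contrast between the crude contrast and the true effect, which bounds the effect on one side (Ogburn and VanderWeele, 2012; Peña, 2020; Zhang and Lee, 2024). The two-sided bounds of Ghassami et al. (2026) require a non-negative bridge function. Point identification uses a second proxy or additional structure (Kuroki and Pearl, 2014; Miao et al., 2018; Vollmer et al., 2026).

The reasoning in Section 1.3 is that of reverse regression in linear errors-in-variables models (Frisch, 1934; Klepper and Leamer, 1984). For a binary outcome, the quantity $c_1$ below is, up to truncation, the estimand of control outcome calibration, which assumes $Z_2\perp Z_1\mid Y(0)$ (Tchetgen Tchetgen, 2014; Park et al., 2024). Under local independence, its validity as a bound can be read from the inequalities of Holland and Rosenbaum (1986) and Ellis (2014). These single-arm inequalities do not give the sharp bound on the ATE. To our knowledge, the constraints linking the two arms and the resulting identified set are new. Rosenbaum (1987) compares two item curves through their observable consequences. Theorem 2 is in that spirit, and its converse uses Blackwell (1953).

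Section 2 gives the assumptions, Section 3 the results, Section 4 three examples and Section 5 a discussion. Proofs are in Appendices I and II.

## 2 Settings and Preliminary Assumptions

We condition throughout on observed covariates $X=x$. The potential outcomes $Y(0),Y(1)$ take values in $[0,1]$, and $Y=Y(Z_1)$. Put $\pi=\mathbb P(Z_1=1)$ and $\tau_a=\mathbb E[Y(1)-Y(0)\mid Z_1=a]$, so that $\tau=\pi\tau_1+(1-\pi)\tau_0$.

**Assumption 1 (Unconfoundedness and Exclusion).** $\mathbb E[Y(a)\mid Z_1,Z_2,U]=m_a(U)$ for $a=0,1$.

**Assumption 2 (Monotone Outcome).** The functions $m_0$ and $m_1$ are non-decreasing.

**Assumption 3 (Monotone Assignment).** The functions $e(u)=\mathbb P(Z_1=1\mid U=u)$, $\mathbb P(Z_1=1\mid Z_2=b,U=u)$ and $q_a(u)=\mathbb P(Z_2=1\mid Z_1=a,U=u)$ are non-decreasing in $u$.

**Assumption 4 (No Substitution).** $q_0\le q_1$.

Assumptions 1 and 2 are used by Chen et al. Assumption 3 says that $U$ promotes both treatments, without saying which it promotes more. Assumption 4 says that at a fixed level of $U$, taking one treatment does not make the other less likely. Their theorem does not need it, so neither set of assumptions contains the other.

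Assumptions 3 and 4 hold whenever $Z_1\perp Z_2\mid U$ and both response curves are non-decreasing. An example is their working model,

$$Z_1\perp Z_2\mid U,\qquad \operatorname{logit}\mathbb P(Z_j=1\mid U=u)=\alpha_ju+\beta_j,\qquad \alpha_1,\alpha_2>0.\tag{1}$$

Let $\mathbb E_a$ denote expectation given $Z_1=a$, and define

$$p_a=\mathbb E_a[Y],\qquad z_a=\mathbb E_a[Z_2],\qquad l_a=\frac{\mathbb E_a[Z_2(1-Y)]}{1-p_a},\qquad h_a=\frac{\mathbb E_a[Z_2Y]}{p_a},\qquad \delta=z_1-z_0 .$$

Thus $z_a=(1-p_a)l_a+p_ah_a$. For a binary outcome, $l_a$ and $h_a$ are the prevalences of the second treatment in arm $a$ among subjects with $Y=0$ and $Y=1$. Assumptions 1–4 imply $\delta\ge0$ and $l_a\le h_a$. We exclude degenerate cases.

**Assumption 5 (Positivity and Relevance).** $0<\pi<1$, $0<p_a<1$ and $l_a<h_a$ for $a=0,1$.

As in Chen et al., positivity concerns observed variables only, so $e(u)$ may equal 0 or 1.

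## 3 Identification of Treatment Effects

### 3.1 Bounds on Treatment Effects

We first define

$$c_1=p_1-\min\Big\{1,\frac{z_1-l_0}{h_0-l_0}\Big\},\qquad c_0=\max\Big\{0,\frac{z_0-l_1}{h_1-l_1}\Big\}-p_0 .$$

The bound $\mu_3$ depends on the relative position of the intervals $[l_0,h_0]$ and $[l_1,h_1]$. There are five cases. The first two use the following constants.

| Case | Condition | $W$ | $A_1$ | $A_0$ |
|---|---|---|---|---|
| (a) | $l_1<l_0$ and $h_1<h_0$ | $h_0-l_1$ | $p_1(h_0-h_1)$ | $(1-p_0)(l_0-l_1)$ |
| (b) | $l_0<l_1\le h_0<h_1$ | $h_1-l_0$ | $(1-p_1)(l_0-l_1)$ | $p_0(h_0-h_1)$ |

In cases (a) and (b), let $J$ be the closed interval with endpoints $s_1=A_1/c_1$ and $s_0=W-A_0/c_0$, and set

$$\mu_3=\min_{s\in J}\Big\{\frac{\pi A_1}{s}+\frac{(1-\pi)A_0}{W-s}\Big\}.\tag{2}$$

In case (a) the objective is convex, and the minimizer is the point of $J$ nearest to $W\sqrt{\pi A_1}\big/\big(\sqrt{\pi A_1}+\sqrt{(1-\pi)A_0}\big)$. In case (b) it is concave, and the minimizer is an endpoint.

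The other three cases are as follows.

(c) If $h_0<l_1$, set $\mu_3=\pi(p_1-1)-(1-\pi)p_0$, the assumption-free bound of Manski (1990).

(d) If $[l_0,h_0]\subseteq[l_1,h_1]$, put $\gamma=p_0(h_0-l_1)/(z_0-l_1)$. Let $G$ be the least concave majorant on $[z_0,h_1]$ of the three points $(z_0,p_0)$, $(h_0,\gamma)$ and $(h_1,1)$. Set
$$\mu_3=\pi\{p_1-G(z_1)\}+(1-\pi)c_0 .$$

(e) If $[l_1,h_1]\subseteq[l_0,h_0]$, let $\mu_3$ be the value that case (d) gives for $(1-Y,1-Z_1,1-Z_2)$.

**Theorem 1 (Identification Without a Ranking).** *Under Assumptions 1–5, $\tau\in[\mu_3,\mu_2]$.*

*Conversely, fix any values of $(\pi,p_a,l_a,h_a)$ that satisfy Assumption 5 and $\delta\ge0$. Every point of $[\mu_3,\mu_2]$ is the ATE of a model that reproduces these values and satisfies Assumptions 1–4. The model can be chosen with binary outcomes, with $Z_1\perp Z_2\mid U$, and with at most four values of $U$.*

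For a binary outcome these seven numbers determine the observed distribution. Hence $[\mu_3,\mu_2]$ is the identified set, and assuming local independence would not shorten it. For other bounded outcomes it is the best interval based on the cell probabilities and cell means, which are the inputs to $[\mu_1,\mu_2]$. With discrete covariates, the models can be chosen separately in each stratum, so the sharp bounds on the overall ATE are $\mathbb E[\mu_3(X)]$ and $\mathbb E[\mu_2(X)]$.

Let $R_a^2=(h_a-l_a)\Delta_a$. For a binary outcome, this is the squared correlation of $Y$ and $Z_2$ in arm $a$.

**Corollary 1.** *Suppose Assumptions 1–5 hold.*

1. *The width satisfies $\mu_2-\mu_3\le\delta\big\{\pi(1-R_0^2)/(h_0-l_0)+(1-\pi)(1-R_1^2)/(h_1-l_1)\big\}$.*
2. *The cell probabilities and cell means guarantee $\tau\ge\mu_1$ if and only if $\mu_1\le\mu_3$. It suffices that $\pi\delta\le(1-z_0)R_0^2$ and $(1-\pi)\delta\le z_1R_1^2$.*
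3. *The bound $\mu_3$ is strictly above Manski's bound if and only if $l_1<h_0$.*

A useful second treatment is therefore strongly associated with the outcome within arms and weakly associated with the first treatment. For such a treatment, the bracket of Chen et al. holds whether or not (D) does.

### 3.2 Confirming the Ranking From the Data

We now work in model (1), where the ranking is expressed by $\alpha_2>\alpha_1$. This is less than (D) requires. It makes $U$ stochastically smaller in cell $(1,0)$ than in cell $(0,1)$. Under Assumption 2, $\mu_1$ is then a lower bound on the average effect in either cell, and on $\tau$ if $m_1-m_0$ is constant.

In this subsection $Y$ may be any real outcome, and Assumption 2 is not imposed. The law of $U$ is an arbitrary distribution on $[-\infty,\infty]$, where the endpoints represent subjects who never or always take both treatments. Call $(\alpha_1,\alpha_2)$ *compatible* if some model satisfying (1) and $\{Y(0),Y(1)\}\perp(Z_1,Z_2)\mid U$ reproduces the law of $(Y,Z_1,Z_2)$.

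Let $\pi_{ab}=\mathbb P(Z_1=a,Z_2=b)>0$ and $\mathrm{OR}=\pi_{11}\pi_{00}/(\pi_{10}\pi_{01})$. Let $P_{ab}$ be the law of $Y$ in cell $(a,b)$, and suppose that $P_{a0}$ and $P_{a1}$ are mutually absolutely continuous. For $0<t<1$, define:

- $L_1(t)$, the $t$-quantile of $dP_{11}/dP_{10}$ under $P_{10}$;
- $L_0(t)$, the $(1-t)$-quantile of $dP_{00}/dP_{01}$ under $P_{01}$.

Set

$$\Theta=\sup_{\varphi,\psi}\frac{\big(\int_0^1\sqrt{\varphi\psi}\big)^2}{\int_0^1\varphi L_1\ \int_0^1\psi L_0},$$

where $\varphi$ and $\psi$ are bounded and positive, $\varphi$ is non-increasing and $\psi$ is non-decreasing.

**Theorem 2 (Confirmation of the Ranking).**

1. *Some pair with $\alpha_1\ge\alpha_2$ is compatible if and only if $\Theta\le\mathrm{OR}$. Thus, under model (1), the data establish $\alpha_2>\alpha_1$ exactly when $\Theta>\mathrm{OR}$.*
2. *Suppose $\mathrm{OR}>1$ and both likelihood ratios are bounded away from 0 and $\infty$. Then there are compatible pairs with $\alpha_1/\alpha_2$ arbitrarily small, realized by models that satisfy (D).*

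Taking $\varphi=1$ and $\psi=\min(1/L_0,K)^2$ with $K\to\infty$, and then making the symmetric choice, gives

$$\Theta\ge1+\max\{\chi^2(P_{01}\,\|\,P_{00}),\ \chi^2(P_{10}\,\|\,P_{11})\},\tag{3}$$

where $\chi^2(P\|Q)=\int(dP/dQ)^2dQ-1$. In the other direction, the Cauchy–Schwarz inequality gives $\Theta\le\operatorname{ess\,sup}1/(L_0L_1)$.

For example, model (1) holds if $U\sim N(a\alpha_1+b\alpha_2,1)$ in cell $(a,b)$ and $\log\mathrm{OR}=\alpha_1\alpha_2$. Let $Y(a)=\tau a+U+\varepsilon$ with independent $\varepsilon\sim N(0,\sigma^2)$. The right side of (3) is $\exp\{\alpha_2^2/(1+\sigma^2)\}$. The ranking is therefore confirmed whenever $\alpha_2>(1+\sigma^2)\alpha_1$, even by an analyst who does not assume normality.

### 3.3 Inference on Treatment Effects

For a binary outcome and a fixed stratum, each of the seven numbers $(\pi,p_a,l_a,h_a)$ is estimated by a binomial proportion, conditionally on its denominator. Exact intervals of level $1-\epsilon/7$ give a box of level at least $1-\epsilon$. Take the union of $[\mu_3,\mu_2]$ over the points of the box that satisfy Assumption 5 and $\delta\ge0$. Under Assumptions 1–5, it covers $\tau$ with probability at least $1-\epsilon$ at every sample size. This construction is conservative.

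## 4 Numerical Illustration

Table 1 gives population values for three studies with a binary outcome and $\pi=1/2$.

| | Study I | Study II | Study III |
|---|---|---|---|
| $(p_0,l_0,h_0)$ | (0.3, 0.3, 0.8) | (0.3, 0.3, 0.7) | (0.3, 0.35, 0.55) |
| $(p_1,l_1,h_1)$ | (0.7, 0.2, 0.7) | (0.5, 0.2, 0.8) | (0.7, 0.45, 0.65) |
| Case | (a) | (d) | (b) |
| $[\mu_1,\mu_2]$ | [−0.067, 0.358] | [−0.300, 0.162] | [0.195, 0.369] |
| $[\mu_3,\mu_2]$ | [0.233, 0.358] | [0.060, 0.162] | [−0.225, 0.369] |
| $\pi c_1+(1-\pi)c_0$ | 0.200 | 0.033 | −0.300 |
| OR | 1.49 | 1.38 | 2.07 |
| $\Theta$ | at least 2.85 | at least 3.25 | at most 1.37 |

*Table 1: The differential effect bracket, the sharp bounds, the single-arm lower bound and the confirmation criterion.*

In Studies I and II, the differential effect bracket contains zero, while Theorem 1 shows that the effect is positive. Under model (1), the data also confirm the ranking.

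In Study III, the differential effect bracket is short and excludes zero, but this conclusion depends on (D). Without (D) the effect may be $-0.225$, and the data cannot confirm the ranking. In all three studies, $\mu_3$ improves on the single-arm bound.

## 5 Discussion: Summary and Extension

Ranking the treatments is one way to close the differential effect bracket. Under Assumption 4, the outcome provides another, and it also shows when the ranking can be read from the data. Both results depend on the exclusion restriction, because they attribute the whole association between $Y$ and $Z_2$ within arms to $U$.

We have not reanalyzed the cadmium data. The published counts give a crude odds ratio of $8.93$ between the treatments, so without covariate adjustment, confirmation through (3) would need a $\chi^2$ divergence above $7.93$. For a continuous outcome, the full distributions may give shorter bounds than Theorem 1. We have not determined that identified set.

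# Supplementary Materials

## Appendix I: Justification of the Bounds

The proof of Theorem 1 uses five lemmas. "Chebyshev's inequality" below is the fact that two non-decreasing functions of one random variable have non-negative covariance.

Replacing $U$ by its randomized probability integral transform preserves the assumptions, so we take $U$ uniform on $(0,1)$. Let $F_a$ be its law given $Z_1=a$. The densities of $F_0$ and $F_1$ are $(1-e)/(1-\pi)$ and $e/\pi$. If the interval $B$ lies to the left of the interval $B'$, monotonicity of $e$ gives

$$F_0(B)F_1(B')\ge F_1(B)F_0(B').\tag{4}$$

If $F_0(B)$ and $F_1(B)$ are positive, Chebyshev's inequality for $e$ and $q_0$, followed by Assumption 4, gives

$$\mathbb E_0[q_0\mid U\in B]\le\mathbb E_1[q_0\mid U\in B]\le\mathbb E_1[q_1\mid U\in B].\tag{5}$$

Choose $t_a$ with $F_a(t_a,1)=p_a$. Put $I_a=1\{U>t_a\}$ and $\theta_a=\mathbb E_a[I_1-I_0]$.

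**Lemma 1.** *For $a=0,1$, $\mathbb E_a[q_aI_a]\ge\mathbb E_a[q_am_a]=p_ah_a$ and $\tau_a\ge\theta_a$.*

*Proof.* Let $D_a=I_a-m_a$. Then $\mathbb E_aD_a=0$, and $\{g-g(t_a)\}D_a\ge0$ for every non-decreasing $g$. Taking $g=q_a$ gives the first claim. Taking $g=e$ gives

$$\{1-e(t_a)\}\int eD_a\,du\ \ge\ e(t_a)\int(1-e)D_a\,du .$$

For $a=0$ the right side vanishes, and $e(t_0)<1$ because $p_0>0$. Hence $\mathbb E_1m_0\le\mathbb E_1I_0$, which is $\tau_1\ge\theta_1$. For $a=1$ the left side vanishes, and $e(t_1)>0$ because $p_1<1$. Hence $\mathbb E_0m_1\ge\mathbb E_0I_1$, which is $\tau_0\ge\theta_0$. ∎

The next lemma links the two arms.

**Lemma 2.** *Let $0\le w_0(0)\le w_0(1)$ and $w_1(0)\ge w_1(1)\ge0$. Suppose $(0,1)$ is partitioned into finitely many intervals $B$, on each of which $w_0(I_0)$ and $w_1(I_1)$ are constant and satisfy $w_0(I_0)F_0(B)=w_1(I_1)F_1(B)$. Then*

$$w_0(0)(1-p_0)l_0+w_0(1)p_0h_0\ \le\ w_1(0)(1-p_1)l_1+w_1(1)p_1h_1 .$$

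*Proof.* Extend each $w_a$ affinely to $[0,1]$. The two sides are the ends of the chain

$$\mathbb E_0[w_0(m_0)q_0]\le\mathbb E_0[w_0(I_0)q_0]\le\mathbb E_1[w_1(I_1)q_1]\le\mathbb E_1[w_1(m_1)q_1].$$

The outer inequalities follow from Lemma 1. For the middle one, multiply (5) by the common weighted mass of $B$ and sum over the intervals where that mass is positive. ∎

**Lemma 3.** *We have $\theta_a\ge c_a$. In case (a), if $\theta_0,\theta_1>0$, then $A_1/\theta_1+A_0/\theta_0\le W$. In case (b), if $\theta_0,\theta_1<0$, then $A_1/\theta_1+A_0/\theta_0\ge W$.*

*Proof.* Let $x=\mathbb E_1I_0$, so that $x\ge p_0$ by (4). Apply Lemma 2 to the partition at $t_0$, with $w_1\equiv1$, $w_0(0)=(1-x)/(1-p_0)$ and $w_0(1)=x/p_0$. This gives $(1-x)l_0+xh_0\le z_1$. Since also $x\le1$, we get $\theta_1=p_1-x\ge c_1$. The symmetric choice, with $w_0\equiv1$ and $x=\mathbb E_0I_1$, gives $z_0\le(1-x)l_1+xh_1$, and so $\theta_0\ge c_0$.

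For the other claims, partition at both $t_0$ and $t_1$. Let $(n_a,d_a,k_a)$ be the $F_a$-masses of the three intervals from left to right, so that $d_a=|\theta_a|$. The weights below are correctly ordered by (4).

If $\theta_0,\theta_1>0$, then $t_1<t_0$, $n_1=1-p_1$ and $k_0=p_0$. Take

$$w_0(0)=d_1,\quad w_0(1)=d_0k_1/k_0,\quad w_1(0)=d_1n_0/n_1,\quad w_1(1)=d_0 .$$

Lemma 2 gives

$$d_1(1-p_0)l_0+d_0(p_1-d_1)h_0\le d_1(1-p_0-d_0)l_1+d_0p_1h_1.$$

If $\theta_0,\theta_1<0$, then $t_0<t_1$, $n_0=1-p_0$ and $k_1=p_1$. Take

$$w_0(0)=d_0n_1/n_0,\quad w_0(1)=d_1,\quad w_1(0)=d_0,\quad w_1(1)=d_1k_0/k_1 .$$

Lemma 2 gives

$$d_0(1-p_1-d_1)l_0+d_1p_0h_0\le d_0(1-p_1)l_1+d_1(p_0-d_0)h_1.$$

In each case, dividing by $d_0d_1$ gives the claim. ∎

In cases (a) and (b), write $\xi=|l_1-l_0|$, $\eta=|h_1-h_0|$ and $N_a=(1-p_a)\xi+p_a\eta$. Substituting $z_a=(1-p_a)l_a+p_ah_a$ into the definition of $c_a$ gives

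$$\begin{aligned}
&\text{(a)}\quad c_1=\frac{N_1}{h_0-l_0},&&c_0=\frac{N_0}{h_1-l_1};\\
&\text{(b)}\quad c_1=-\min\Big\{1-p_1,\frac{N_1}{h_0-l_0}\Big\},&&c_0=-\min\Big\{p_0,\frac{N_0}{h_1-l_1}\Big\}.
\end{aligned}\tag{6}$$

**Lemma 4.** *Suppose $\delta\ge0$. In case (a), $0<s_0\le s_1<W$. In case (b), $0<s_1\le s_0<W$. In both cases, every $s\in J$ satisfies $A_1/s\ge c_1$ and $A_0/(W-s)\ge c_0$.*

*Proof.* In case (a), $s_1=p_1\eta(W-\xi)/N_1$ and $W-s_0=(1-p_0)\xi(W-\eta)/N_0$ both lie in $(0,W)$. Expanding,

$$N_0N_1(s_1-s_0)=\xi\eta\{W(p_1-p_0)-(1-p_0)\xi-p_1\eta\}=\xi\eta\delta\ge0 .$$

In case (b), $s_1=\max(\xi,s_1')$ and $s_0=\min(W-\eta,s_0')$, where

$$s_1'=\frac{(1-p_1)\xi(W-\eta)}{N_1}<W-\eta,\qquad s_0'=W-\frac{p_0\eta(W-\xi)}{N_0}>\xi .$$

We have $\xi\le W-\eta$ because $l_1\le h_0$, and

$$N_0N_1(s_0'-s_1')=\xi\eta\{W(p_1-p_0)+(1-p_1)\xi+p_0\eta\}=\xi\eta\delta\ge0 .$$

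Thus $s_1\le s_0$. The last claim follows because $A_a$ and $c_a$ are positive in case (a) and negative in case (b). ∎

**Lemma 5.** *In case (d), $\mathbb E_1m_0\le G(z_1)$.*

*Proof.* Since $z_0-l_1=p_0(h_0-l_1)+(1-p_0)(l_0-l_1)$ and $z_0<h_0$, we have $p_0<\gamma\le1$. Extend $G$ by the value 1 to the right of $h_1$. It is then concave and non-decreasing.

Lemma 1 gives $\mathbb E_1[q_1\mid U>t_1]\ge h_1$ and $\mathbb E_1[q_1\mid U\le t_1]\le l_1$. By (5) and monotonicity of $q_0$,

$$\mathbb E_0[q_0\mid U\le t]\le l_1\qquad\text{whenever }t\le t_1\text{ and }F_0(0,t)>0.\tag{7}$$

As $z_0>l_1$, this forces $F_0(t_1,1)>0$.

Fix $t\le t_1$ and let $\omega=F_0(t,1)$. Let $q^+$ and $m^+$ be the means of $q_0$ and $m_0$ under $F_0$ given $U>t$. We claim that

$$m^+\le p_0\,\frac{\min(q^+,h_0)-l_1}{z_0-l_1}\le G(q^+).\tag{8}$$

The middle term is linear from $(z_0,p_0)$ to $(h_0,\gamma)$ and constant afterwards, which gives the second inequality. The first is an equality if $\omega=1$. Otherwise let $q^-\le l_1$ be the mean in (7). Then $z_0\le\omega q^++(1-\omega)l_1$, so

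$$m^+\le p_0/\omega\le p_0(q^+-l_1)/(z_0-l_1).$$

Next, decompose the $F_0$-covariance of $m_0$ and $q_0$ according to whether $U>t$. The two conditional covariances are non-negative by Chebyshev's inequality, and $m^+\ge p_0$. Hence

$$p_0(h_0-z_0)=\operatorname{cov}_{F_0}(m_0,q_0)\ge(m^+-p_0)(z_0-q^-)\ge(m^+-p_0)(z_0-l_1).$$

This says $m^+\le\gamma$, and (8) follows.

Let $\rho=(1-\pi)e/\{\pi(1-e)\}\in[0,\infty]$. The value $\kappa=\rho(t_1)$ is finite because $F_0(t_1,1)>0$. Split $F_1=F'+F''$, where

$$F'=\min(\rho,\kappa)\,F_0=\int_0^\kappa F_0(\,\cdot\cap\{\rho>v\})\,dv .$$

For $v<\kappa$, the set $\{\rho>v\}$ is, up to an endpoint, an interval $(t,1)$ with $t\le t_1$. So $F'$ is a mixture of the distributions covered by (8).

The density of $F''$ with respect to $F_1$ is $(1-\kappa/\rho)_+$, which is non-decreasing and vanishes on $(0,t_1]$. If $F''$ has total mass $\nu$, Chebyshev's inequality on $(t_1,1)$ gives $\int q_1\,dF''\ge\nu h_1$. Also $\int m_0\,dF''\le\nu=\nu G(h_1)$. By (8), Jensen's inequality and $q_0\le q_1$,

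$$\mathbb E_1m_0\le G\Big(\int q_0\,dF'+\nu h_1\Big)\le G\Big(\int q_1\,dF_1\Big)=G(z_1).\qquad∎$$

**Proof of Theorem 1.** Replace $(U,Z_1,Z_2,Y(a))$ by $(-U,1-Z_1,1-Z_2,1-Y(1-a))$. This preserves the assumptions, $\tau$, $\mu_2$ and $\delta$, and it turns case (e) into case (d). It suffices to treat cases (a)–(d).

*Upper bound.* This is the argument of VanderWeele (2008) and Chen et al. (2023). Given $Z_2=b$, Chebyshev's inequality for $m_a(U)$ and $\mathbb P(Z_1=1\mid Z_2=b,U)$ yields $y_{1b}\ge\mathbb E[m_1\mid Z_2=b]$ and $y_{0b}\le\mathbb E[m_0\mid Z_2=b]$. Averaging over $b$ gives $\tau\le\mu_2$.

*Lower bound.* Case (c) holds because outcomes lie in $[0,1]$. Case (d) follows from Lemmas 1, 3 and 5. In cases (a) and (b), by Lemma 1 it is enough to find $s\in J$ with

$$A_1/s\le\theta_1\quad\text{and}\quad A_0/(W-s)\le\theta_0.$$

In case (a), $\theta_a\ge c_a>0$. By Lemma 3, the interval $[A_1/\theta_1,\,W-A_0/\theta_0]$ is non-empty. Its left end is at most $s_1$ and its right end is at least $s_0$. It therefore meets $J=[s_0,s_1]$, and any common point works.

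In case (b), take $s=s_0$ if $\theta_1\ge0$, and $s=s_1$ if $\theta_0\ge0$. If both are negative, the interval $[W-A_0/\theta_0,\,A_1/\theta_1]$ is non-empty by Lemma 3. Its left end is at most $s_0$ and its right end is at least $s_1$. It therefore meets $J=[s_1,s_0]$, and any common point works.

*Attainment of $\mu_3$.* We specify a model with finitely many ordered classes by two kinds of vectors:

- probability vectors $F_0,F_1$ with non-decreasing ratio $F_1/F_0$, omitting classes that are empty in both;
- non-decreasing vectors $q,m_0,m_1$ with entries in $[0,1]$.

Draw $Z_1\sim\mathrm{Bernoulli}(\pi)$ and $U\sim F_{Z_1}$. Given these, draw $Z_2,Y(0),Y(1)$ independently as Bernoulli variables with means $q(U),m_0(U),m_1(U)$. Assumptions 1–4 then hold. The model reproduces the data if $\mathbb E_am_a=p_a$, $\mathbb E_a[qm_a]=p_ah_a$ and $\mathbb E_aq=z_a$.

In cases (a) and (b), let $s$ be the minimizer in (2), and put $d_1=|A_1|/s$ and $d_0=|A_0|/(W-s)$. Use the following three classes.

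| | Case (a) | Case (b) |
|---|---|---|
| $F_0$ | $(1-p_0-d_0,\ d_0,\ p_0)$ | $(1-p_0,\ d_0,\ p_0-d_0)$ |
| $F_1$ | $(1-p_1,\ d_1,\ p_1-d_1)$ | $(1-p_1-d_1,\ d_1,\ p_1)$ |
| $q$ | $(l_1,\ h_0-s,\ h_0)$ | $(l_0,\ l_0+s,\ h_1)$ |
| $m_0$ | $(0,0,1)$ | $(0,1,1)$ |
| $m_1$ | $(0,1,1)$ | $(0,0,1)$ |

The moment equations follow from $d_1s=|A_1|$ and $d_0(W-s)=|A_0|$, and the ATE is $\mu_3$. Writing $F_a=(n_a,d_a,k_a)$, substitution gives

$$\begin{aligned}
&\text{(a)}\quad n_0d_1-n_1d_0=\tfrac{d_0}{\xi}\{d_1(h_0-l_0)-N_1\},&&d_0k_1-d_1k_0=\tfrac{d_1}{\eta}\{d_0(h_1-l_1)-N_0\};\\
&\text{(b)}\quad n_0d_1-n_1d_0=\tfrac{d_1}{\xi}\{N_0-d_0(h_1-l_1)\},&&d_0k_1-d_1k_0=\tfrac{d_0}{\eta}\{N_1-d_1(h_0-l_0)\}.
\end{aligned}$$

All four expressions are non-negative by Lemma 4 and (6). In case (a) this also shows $n_0,k_1>0$. In case (b), Lemma 4 and (6) give $n_1,k_0\ge0$ directly. So $F_0$ and $F_1$ are probability vectors with non-decreasing ratio.

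In case (c), put $v_0=(h_0-l_0)/(h_1-l_0)$ and $v_1=(l_1-l_0)/(h_1-l_0)$, so that $0<v_0<v_1<1$. Take $q=(l_0,l_0,h_1,h_1)$, $m_0=(0,1,1,1)$, $m_1=(0,0,0,1)$ and

$$F_0=\big(1-p_0,\ p_0(1-v_0),\ p_0v_0,\ 0\big),\qquad F_1=\big(0,\ (1-p_1)(1-v_1),\ (1-p_1)v_1,\ p_1\big).$$

This reproduces the data, with $\mathbb E_1m_0=1$ and $\mathbb E_0m_1=0$.

In case (d), put $v_a=(z_0-l_1)/(h_a-l_1)$, so that $0<v_1\le v_0<1$. Take

$$q=(l_1,l_1,h_1,h_1),\quad m_0=(0,\gamma,\gamma,1),\quad m_1=(0,0,1,1),\quad F_0=(1-v_0,\ v_0-v_1,\ v_1,\ 0).$$

This reproduces the control arm and gives $\tau_0=v_1-p_0=c_0$. Consider three distributions: $F_0$, $F_0$ conditioned on classes 2 and 3, and the point mass at class 4. The means of $(q,m_0)$ under them are the three points that define $G$. Let $F_1$ be a mixture of them under which the mean is $(z_1,G(z_1))$. Every such mixture has a non-decreasing ratio to $F_0$. Since $q=l_1+(h_1-l_1)m_1$, the equation $\mathbb E_1q=z_1$ implies the other two equations for the treated arm. The ATE is $\mu_3$.

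*Intermediate values.* Let $l=\min(l_0,l_1)$ and $h=\max(h_0,h_1)$. In cases (a) and (b), split the middle class into two classes with $q=l$ and $q=h$. Use the same proportions in both arms, chosen to preserve the mean of $q$. Every model above now has at most four classes and $q\in\{l,h\}$.

Move $m_a$ linearly to $\mathbb E_a[m_a\mid q]$, which is well defined because $l<z_a<h$. This preserves monotonicity and the data. After merging classes with equal $q$, we reach the member $(x,x')=(l,h)$ of the two-class family

$$q=(x,x'),\qquad F_a=\Big(\frac{x'-z_a}{x'-x},\frac{z_a-x}{x'-x}\Big),\qquad m_a=\Big(p_a\frac{x'-h_a}{x'-z_a},\ p_a\frac{h_a-x}{z_a-x}\Big).$$

Each member with $0\le x\le l$ and $h\le x'\le1$ is a valid model that reproduces the data. At $(x,x')=(0,1)$ the class coincides with $Z_2$, so $\tau=\mu_2$. The ATE is continuous along this path of models and therefore takes every value in $[\mu_3,\mu_2]$. ∎

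**Proof of Corollary 1.** Since $p_a=y_{a0}+z_a\Delta_a$,

$$\mu_1=p_1-p_0-(1-z_0)\Delta_0-z_1\Delta_1,\qquad \mu_2=p_1-p_0-\delta\{\pi\Delta_0+(1-\pi)\Delta_1\}.$$

Lemmas 1 and 3, applied to a model that attains $\mu_3$, give

$$\mu_3\ge\pi c_1+(1-\pi)c_0\ge p_1-p_0-\delta\Big\{\frac{\pi}{h_0-l_0}+\frac{1-\pi}{h_1-l_1}\Big\}.$$

Subtraction gives part 1 and the sufficient condition in part 2. The equivalence in part 2 is Theorem 1.

For part 3, Manski's bound is attained only if $\tau_1=p_1-1$ and $\tau_0=-p_0$. This is impossible in cases (a), (d) and (e), where $l_1<h_0$ and either $c_0>-p_0$ or $c_1>p_1-1$. In case (b) it occurs exactly when $\xi=W-\eta$, that is, when $l_1=h_0$. In case (c) it always occurs. ∎

## Appendix II: Justification of the Confirmation Criterion

We use the following published result.

**Lemma 6 (Blackwell, 1953; see also Torgersen, 1991).** *Let $(P,Q)$ and $(P',Q')$ be pairs of probability measures on standard Borel spaces. A Markov kernel sending $P$ to $P'$ and $Q$ to $Q'$ exists if and only if $\int\min(k\,dP,dQ)\le\int\min(k\,dP',dQ')$ for all $k\ge0$.*

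Put $S_1=(\pi_{11}/\pi_{10})L_1$ and $S_0=(\pi_{00}/\pi_{01})L_0$. Then $\Theta\le\mathrm{OR}$ means that, for all admissible $\varphi$ and $\psi$,

$$\Big(\int\sqrt{\varphi\psi}\Big)^2\le\int\varphi S_1\int\psi S_0.\tag{9}$$

**Lemma 7.** *If (9) holds, there is a non-decreasing $\lambda:(0,1)\to(0,\infty)$ such that, for all $t\in[0,1]$,*

$$\int_0^t\lambda\le\int_0^tS_1,\qquad\int_t^1\frac1\lambda\le\int_t^1S_0 .\tag{10}$$

*Proof.* Fix $n$. On the convex set of positive non-decreasing step functions $\lambda$, consider the $2n$ convex functionals

$$\int_0^{j/n}(\lambda-S_1),\qquad\int_{(j-1)/n}^1(1/\lambda-S_0),\qquad j=1,\dots,n .$$

Suppose no $\lambda$ makes all of them smaller than $1/n$. By the separating hyperplane theorem, some convex combination of them is at least $1/n$ for every $\lambda$. This combination has the form $\int\varphi(\lambda-S_1)+\int\psi(1/\lambda-S_0)$, where $\varphi$ and $\psi$ are non-negative step functions, $\varphi$ is non-increasing and $\psi$ is non-decreasing.

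Take $\lambda=\sqrt{(\psi+\epsilon)/(\varphi+\epsilon)}$. By (9) and the arithmetic–geometric mean inequality, the combination is at most

$$2\int\sqrt{(\varphi+\epsilon)(\psi+\epsilon)}-\int\varphi S_1-\int\psi S_0\le\epsilon\int(S_1+S_0).$$

For small $\epsilon$ this is a contradiction. So some $\lambda_n$ makes all the functionals smaller than $1/n$.

By Helly's selection theorem, a subsequence converges pointwise to a non-decreasing $\lambda$ with values in $[0,\infty]$. Fatou's lemma gives (10). Both $\lambda$ and $1/\lambda$ are integrable and monotone, so $0<\lambda<\infty$ on $(0,1)$. ∎

**Proof of Theorem 2.** *Part 1, necessity.* Take a compatible model with $\alpha_1\ge\alpha_2$, and let $\Lambda=\exp(\alpha_2U+\beta_2)$ be the odds of $Z_2$ given $U$. In cells $(1,0)$ and $(0,1)$, $U$ is finite. The ratio of its two conditional densities is proportional to $\exp\{(\alpha_1-\alpha_2)u\}$, which is non-decreasing. Hence the quantile functions of $\Lambda$ in these cells satisfy $\lambda_{10}\ge\lambda_{01}$.

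At finite $U$, cell $(1,1)$ is $\Lambda$ times as likely as cell $(1,0)$, and $Y$ has the same conditional law in both. So for every measurable $B$,

$$\pi_{11}P_{11}(B)\ge\pi_{10}\,\mathbb E[\Lambda\,1\{Y\in B\}\mid Z_1=1,Z_2=0].$$

Work within cell $(1,0)$. Let $V$ be the uniformly distributed rank of $(dP_{11}/dP_{10})(Y)$, with ties broken by independent randomization. The last display gives $\mathbb E[\Lambda\mid Y,V]\le S_1(V)$. By the Hardy–Littlewood rearrangement inequality,

$$\int\varphi S_1\ge\mathbb E[\varphi(V)\Lambda]\ge\int\varphi\lambda_{10}.$$

The same argument with $1/\Lambda$ in cell $(0,1)$ gives $\int\psi S_0\ge\int\psi/\lambda_{01}\ge\int\psi/\lambda_{10}$. Multiplying the two bounds and applying the Cauchy–Schwarz inequality yields (9).

*Part 1, sufficiency.* Take $\lambda$ from Lemma 7, and let $H$ be the law of $\log\lambda(V)$ for uniform $V$. Define the joint law of $(U,Z_1,Z_2)$ through its restrictions to the four cells:

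$$M_{10}=\pi_{10}H,\qquad M_{11}(du)=\pi_{10}\exp(u)H(du)+\nu_1\delta_{+\infty}(du),$$
$$M_{01}=\pi_{01}H,\qquad M_{00}(du)=\pi_{01}\exp(-u)H(du)+\nu_0\delta_{-\infty}(du).$$

Here $\delta_{\pm\infty}$ are point masses, and $\nu_1,\nu_0$ are chosen to make the total masses $\pi_{11}$ and $\pi_{00}$. They are non-negative by (10). This is model (1) with $\alpha_1=\alpha_2=1$, $\beta_1=\log(\pi_{10}/\pi_{01})$ and $\beta_2=0$.

For a non-decreasing integrable $g$, we have $\int_0^1\min(k,g)=\min_t\{\int_0^tg+k(1-t)\}$. Hence (10) gives, for every $k\ge0$,

$$\int\min(k\,dM_{10},dM_{11})=\pi_{10}\int\min(k,\lambda)\le\pi_{10}\int\min(k,S_1)=\int\min(k\pi_{10}\,dP_{10},\pi_{11}\,dP_{11}).$$

By Lemma 6, a single kernel sends $M_{10}/\pi_{10}$ to $P_{10}$ and $M_{11}/\pi_{11}$ to $P_{11}$. Use it as the law of $Y(1)$ given $U$. In the same way, the second inequality in (10) gives a kernel for $Y(0)$ that reproduces $P_{01}$ and $P_{00}$. Draw the potential outcomes independently of each other and of the treatments given $U$. This shows that $(\alpha_1,\alpha_2)=(1,1)$ is compatible.

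*Part 2.* The function $r_a(y)=\mathbb P(Z_2=1\mid Z_1=a,Y=y)$ is bounded away from 0 and 1. For small $\epsilon>0$, draw $(Z_1,Y)$ from its observed law, and draw $U\in\{0,1\}$ with

$$\mathbb P(U=1\mid Z_1=a,Y)=\frac{r_a(Y)-\epsilon}{1-2\epsilon}.$$

Let $Z_2$ equal $U$, flipped independently with probability $\epsilon$. For a subject in arm $a$, draw $Y(1-a)$ independently from the law of $Y$ given $U$ in the other arm. This reproduces the observed distribution and satisfies the required conditional independences.

As $\epsilon\to0$, the law of $(U,Z_1)$ tends to that of $(Z_2,Z_1)$. So (1) holds for small $\epsilon$, with $\alpha_1\to\log\mathrm{OR}>0$ and $\alpha_2=2\log\{(1-\epsilon)/\epsilon\}\to\infty$. The probability of cell $(1,0)$ has a positive limit at $U=0$ and tends to zero at $U=1$. The reverse holds for cell $(0,1)$. Thus (D) holds for all small $\epsilon$. ∎
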